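\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\cost}{\mathit{cost}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{mechanism}{Mechanism}[section]

\title{Short Proofs for Facility Location with Limited Liars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the game in which one of finitely many facilities is chosen to minimize the total distance to the reported locations of $n$ clients, $k$ of whom may lie. Gruszecki and Anshelevich proved that in every metric space this game has a nearly optimal Nash equilibrium, and that its price of anarchy is at most $\frac{n+2k}{n-2k}$ when $k<n/2$. On a line, with ties broken to the left, they proved that strong equilibria exist and cost at most $\min\{3,\frac{n+k}{n-k}\}$ times the optimum.

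We give a short, self-contained proof of these results with the same constants. A nearly optimal equilibrium is obtained in one step, as a weighted median that discounts the liars. The results for the line come from one lemma: moving reports into an interval between two facilities cannot push the winner out of it. For the price of anarchy in general metrics the known argument was already short, and we only condense it.
\end{abstract}

\noindent\textbf{Keywords:} Facility Location, Strong Equilibrium, Price of Stability, Price of Anarchy

\section{Introduction}

In strategic facility location, a planner has to pick one of several sites for a facility, and knows the positions of the clients only from their reports. The obvious rule picks the site with the least total distance to the reports. This rule can be manipulated, so one would like to know whether the resulting game has stable outcomes, and how much they cost.

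Gruszecki and Anshelevich \cite{GA} answered both questions when only $k$ of the $n$ clients are able to lie. Their main result, which they prove as a sequence of theorems, is stated below. Throughout, we write
\[
\rho(m)=\frac{n+m}{n-m}\qquad\text{for } 0\le m<n .
\]
For $m\ge n$ we set $\rho(m)=\infty$, and such a bound asserts nothing.

\begin{theorem}[\cite{GA}]\label{thm:main}
Suppose that $k\ge1$ of the $n$ clients are strategic, and that a facility is chosen from a finite set by minimizing the total reported distance, with ties broken by a fixed order.
\begin{enumerate}[(a)]
\item In any metric space a pure Nash equilibrium exists. The price of stability is at most $\rho(1)$ if $k=1$, and at most $\rho(\frac{k}{k-1})$ if $k\ge2$.
\item In any metric space, if $k<n/2$, the price of anarchy is at most $\rho(2k)$.
\item On a line, with ties broken to the left, a strong Nash equilibrium exists and the strong price of anarchy is at most $\min\{3,\rho(k)\}$. The price of anarchy there is at most $\rho(1)$ if $k=1$, and at most $\rho(2k-2)$ if $k\ge2$.
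\end{enumerate}
\end{theorem}

\subsection{Our Contributions}

We give a simpler proof of Theorem \ref{thm:main}. It uses the triangle inequality and the convexity of the absolute value, and no outside results. Nearly all the work in \cite{GA} goes into parts (a) and (c), and we replace the arguments for both.

For part (a), the proof in \cite{GA} first constructs an equilibrium. It then searches for a better one by an improvement process that starts at the optimum, shows termination separately for $k=1$, $k=2$ and $k>2$, and sums two inequalities along the resulting path. We name the good equilibrium directly. For $k\ge2$, give each truthful client weight $1$ and each liar weight $\frac{k-2}{k-1}$, and let all liars report the facility of least weighted cost. One chain of inequalities shows that this is stable, and a second bounds its cost (Theorem \ref{thm:pos}).

For part (c), the proof in \cite{GA} describes the winner through the left and right medians of the reports. It then carries out two case analyses, one for existence and one for cost. We use no medians, and replace both analyses by Lemma \ref{lem:interval}. Applied to a deviation towards the optimum, this lemma gives the cost bounds. Applied to the \emph{undoing} of a deviation, it gives existence.

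Part (b) already had a short proof. Ours is a single line (Theorem \ref{thm:poa}), but it rests on the same inequalities as the one in \cite{GA}, and we claim no new idea for it. The negative examples are also those of \cite{GA}, up to small changes. We include short verifications so that every theorem of that paper is covered.

The new proofs extend at no extra cost to coalitions of at most $\ell\le k/2$ liars, a direction proposed in \cite{GA}. For these, we bound the price of stability by $\rho(\frac{k\ell}{k-\ell})$ in any metric space, and the price of anarchy by $\rho(2k-2\ell)$ on a line with ties broken to the left (Theorem \ref{thm:ell}).

\subsection{Related Work}

The closest work is \cite{GA}, to which we owe the model, Theorem \ref{thm:main}, and the computation in Lemma \ref{lem:basic}. The coefficient $\frac{k-2}{k-1}$ also appears there, in the last step of the price of stability estimate. Our contribution is to use it to define the equilibrium. For $k=2$ the weight is zero, and our equilibrium is the one in their existence proof. Bounding the price of stability by minimizing a function close to the social cost is the idea of the potential function method \cite{ADKTWR}, although our function is defined on facilities and not on strategy profiles.

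Part (b) is a statement about the robustness of the median. Barak, Gupta and Talgam-Cohen \cite[Corollary 4]{BGT} showed earlier that corrupting a fraction $\alpha<1/2$ of the points in a metric space increases the cost of the $1$-median by a factor of at most $1+\frac{4\alpha}{1-2\alpha}$. For $\alpha=k/n$ this equals $\rho(2k)$.

Lemma \ref{lem:interval} is a relative of the uncompromising property of generalized median rules \cite{Moulin,BJ}, which is the classical reason that those rules resist manipulation. Strong equilibria of one-dimensional voting games were studied by Yamamura \cite{Yamamura}. Nash equilibria of other manipulable mechanisms have been analyzed for facility location on a line \cite{ALLW} and for metric voting with single-candidate ballots \cite{CGFN}.

\section{Preliminaries and Notation}

A set $\C$ of $n$ clients and a finite nonempty set $\F$ of facility locations lie in a metric space with distance $d$. We use $i$ both for a client and for its true location. The facilities have a fixed numbering. \emph{On a line, they are always numbered from left to right.} The social cost of a facility $A$ is $\SC(A)=\sum_{i\in\C}d(i,A)$. Client $i$ \emph{prefers} $B$ to $A$ if $d(i,B)<d(i,A)$.

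The clients are split into a set $T$ of truthful clients and a set $L$ of $k\ge1$ liars. A \emph{profile} $\vec x$ assigns to each $i\in L$ a report $x_i$, which can be any point of the space. The \emph{perceived cost} of $A$ is
\[
\cost_A(\vec x)=\sum_{i\in T}d(i,A)+\sum_{i\in L}d(x_i,A).
\]

\begin{mechanism}
The winner $GM^*(\vec x)$ is the lowest-numbered facility of minimum perceived cost.
\end{mechanism}

We let $O$ be the winner when everyone tells the truth, so $O$ minimizes $\SC$. A facility $W$ has \emph{ratio at most $r$} if $\SC(W)\le r\cdot\SC(O)$. The ratio of a profile is that of its winner.

\begin{definition}
A profile is an \emph{$\ell$-strong equilibrium} if no nonempty set of at most $\ell$ liars can change their reports so that each of them prefers the new winner to the old one. For $\ell=1$ this is a \emph{Nash equilibrium} (NE), and for $\ell=k$ it is a \emph{strong Nash equilibrium} (SNE).
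\end{definition}

\begin{definition}
The \emph{price of stability} and the \emph{price of anarchy} are the best and the worst ratio of an NE. Their \emph{strong} versions are the best and the worst ratio of an SNE.
\end{definition}

We compare two facilities $A,B$ through the \emph{margin} $\delta_{AB}(z)=d(z,A)-d(z,B)$ of a point $z$. The difference $\cost_A(\vec x)-\cost_B(\vec x)$ is the sum of the margins of the $n$ reports, and $\SC(A)-\SC(B)$ is the sum of the margins of the true locations. By the triangle inequality,
\begin{equation}\label{eq:margin}
-d(A,B)=\delta_{AB}(A)\ \le\ \delta_{AB}(z)\ \le\ \delta_{AB}(B)=d(A,B).
\end{equation}
Finally, $A$ \emph{beats} $B$ under a cost function $f$ if $f(A)<f(B)$, or if $f(A)=f(B)$ and $A$ is lower-numbered. If $A$ beats $B$, it still does so after any change of $f$ that does not increase $f(A)-f(B)$.

\section{Nash Equilibrium}

We start with two facts that turn a comparison of margins into a bound on the ratio.

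\begin{lemma}\label{lem:basic}
Let $W\in\F$.
\begin{enumerate}[(a)]
\item If $W=GM^*(\vec x)$, then $\SC(W)-\SC(O)\le\sum_{i\in L}\bigl(\delta_{WO}(i)-\delta_{WO}(x_i)\bigr)$.
\item If $\SC(W)-\SC(O)\le m\cdot d(W,O)$ with $0\le m<n$, then $W$ has ratio at most $\rho(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the left side minus the right side is $\cost_W(\vec x)-\cost_O(\vec x)\le0$. For (b), averaging $d(W,O)\le d(i,W)+d(i,O)$ over all clients gives $\SC(W)-\SC(O)\le\frac mn(\SC(W)+\SC(O))$, which is the claim.
\end{proof}

We now prove existence and the price of stability bound together.

\begin{theorem}\label{thm:pos}
In any metric space, $GM^*$ has an NE. If $k\ge2$, some NE has ratio at most $\rho(\frac{k}{k-1})$. If $k=1$, every NE has ratio at most $\rho(1)$.
\end{theorem}

\begin{proof}
Let $k\ge2$ and $w=\frac{k-2}{k-1}$. Let $W$ be the lowest-numbered facility minimizing
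\[
\Phi(A)=\sum_{i\in T}d(i,A)+w\sum_{i\in L}d(i,A),
\]
and let every liar report $W$. Suppose that a set $I$ of $s\in\{0,1\}$ liars change their reports, giving a profile $\vec y$. Let $B\ne W$ be a facility that every member of $I$ prefers to $W$, and put $D=d(W,B)$. Then
\begin{equation}\label{eq:chain}
\sum_{i\in L}\delta_{WB}(y_i)\ \le\ -(k-2s)D\ \le\ -w(k-s)D\ \le\ w\sum_{i\in L}\delta_{WB}(i).
\end{equation}
The first step holds because $k-s$ reports have margin $-D$ and the other $s$ have margin at most $D$. The second is $w\le\frac{k-2s}{k-s}$. The third holds because the true margins are positive in $I$ and at least $-D$ elsewhere.

Adding the margins of $T$ to \eqref{eq:chain} gives $\cost_W(\vec y)-\cost_B(\vec y)\le\Phi(W)-\Phi(B)$. Since $W$ beats $B$ under $\Phi$, it also beats $B$ at the profile $\vec y$. For $s=0$ the facility $B\neq W$ is arbitrary, so $W$ is the winner when all liars report it. For $s=1$ we learn that no liar can obtain a facility it prefers. Thus we have an NE. Its ratio is bounded by Lemma \ref{lem:basic}(b), because $(1-w)k=\frac{k}{k-1}$ and
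\begin{equation}\label{eq:poscost}
\SC(W)-\SC(O)=\Phi(W)-\Phi(O)+(1-w)\sum_{i\in L}\delta_{WO}(i)\ \le\ (1-w)k\cdot d(W,O).
\end{equation}

If $k=1$, an NE is just a best report for the only liar $i$, and one exists since $\F$ is finite. Telling the truth would give $O$, so the winner $W$ of any NE satisfies $\delta_{WO}(i)\le0$. Lemma \ref{lem:basic} now applies with $m=1$.
\end{proof}

The price of stability bound in \cite{GA} needs $\F$ to be finite so that the improvement process stops. We need only that $W$ exists. Note that $(k-1)\Phi$ is the total distance to a list containing $k-1$ copies of each truthful client and $k-2$ copies of each liar. So for $k\ge2$, Theorem \ref{thm:pos} also holds for infinite $\F$, provided that $GM^*$ has a winner on every profile and on this list.

The bound is close to the truth. Call an instance \emph{binary} if it lies on a line, its facilities are $W=0$ and $1$, and all clients are in $[0,1]$. A client at $z$ has margin $\delta_{01}(z)=2z-1$, so we may prescribe any margins in $[-1,1]$. The facility $W$ wins exactly when the reported margins have sum at most $0$. The two social costs add up to $n$, so if the true margins have sum $m\in[0,n)$, then $W$ has ratio exactly $\rho(m)$.

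\begin{theorem}
For $1\le k\le n/2$ and $0<\epsilon<1$, there is an instance on a line in which every NE of $GM^*$ has ratio $\rho(1-\epsilon)$.
\end{theorem}

\begin{proof}
Take a binary instance in which one liar has margin $-\epsilon$, the other liars have margin $1$, and the truthful margins have sum $2-k$. The first liar prefers $W$, and can force it by reporting $W$, since $-1+(k-1)+(2-k)=0$. So $W$ wins in every NE. The true margins have sum $1-\epsilon$.
\end{proof}

We turn to the worst equilibrium. As in \cite{GA,BGT}, the bound holds for arbitrary reports.

\begin{theorem}\label{thm:poa}
In any metric space, if $k<n/2$, the price of anarchy of $GM^*$ is at most $\frac{n+2k}{n-2k}$.
\end{theorem}

\begin{proof}
By \eqref{eq:margin}, each of the $k$ terms in Lemma \ref{lem:basic}(a) is at most $2d(W,O)$, so (b) applies with $m=2k$.
\end{proof}

The improvement to $\rho(2k-2)$ on a line is proved in Theorem \ref{thm:ell}. The next example shows that a wide class of mechanisms can do no better. A mechanism is \emph{anonymous} if it depends only on the multiset of the $n$ reports, and \emph{monotonic} if moving a report to the current winner never changes the winner. By \eqref{eq:margin}, $GM^*$ is such a mechanism. The construction, like the one in \cite{GA}, has $n$ even.

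\begin{theorem}
Let $n$ be even. Every deterministic anonymous monotonic mechanism has an instance with an NE of ratio $\rho(2k-2)$ if $k\le n/2$, and of ratio $n-1$ if $k\ge n/2$.
\end{theorem}

\begin{proof}
Take a space of two points, both of them facilities. Let $W$ be the winner when the reports are split evenly. By monotonicity, $W$ wins whenever it receives at least $n/2$ reports. Let $h=\min\{k,n/2\}$. Place $n/2-h+1$ clients at $W$, and place the rest, including at least $h$ liars, at the other point. Let $h$ of these liars report $W$, and let everyone else tell the truth. Then $W$ receives $n/2+1$ reports, so no single client can change the winner. The ratio is $\frac{n/2+h-1}{n/2-h+1}=\rho(2h-2)$, and $\rho(n-2)=n-1$.
\end{proof}

\section{Strong Nash Equilibrium}

We now allow the liars to deviate jointly. Some restriction on the metric is then necessary.

\begin{theorem}
There is a metric instance in which $GM^*$ has no SNE.
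\end{theorem}

\begin{proof}
On a circle of length $9$, put facilities at $0,3,6$ and liars at $1,4,7$, with $T=\emptyset$. The liars at $4$ and $7$ prefer $6$ to $0$, and by \eqref{eq:margin} they can force $6$ by both reporting it. So $0$ does not win in an SNE. No tie is involved, so by rotation the same holds for $3$ and $6$.
\end{proof}

On a line, there is a natural SNE.

\begin{theorem}\label{thm:sne}
On a line, any profile in which each liar reports a facility closest to it is an SNE of $GM^*$.
\end{theorem}

This theorem and all remaining upper bounds for the line come from the following lemma.

\begin{lemma}\label{lem:interval}
On a line, let $P\le Q$ be facilities such that the winner lies in $[P,Q]$. If some liars change their reports to points of $[P,Q]$, then the new winner also lies in $[P,Q]$.
\end{lemma}

\begin{proof}
Let $W$ be the old winner, and let $Z<P$ be a facility. Before the change, $\cost_W<\cost_Z$, since $Z$ would have won a tie. The perceived cost is a convex function of position and $P\in(Z,W]$, so also $\cost_P<\cost_Z$. Every new report $z$ satisfies $z\ge P$, so its margin $\delta_{PZ}(z)=-d(P,Z)$ is the least possible. Hence $P$ still beats $Z$ after the change. For a facility $Z>Q$, the same argument with weak inequalities gives $\cost_Q\le\cost_Z$ after the change, and $Q$ wins a tie against $Z$.
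\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sne}]
Let $\vec x$ be such a profile, with winner $W$. Suppose that a nonempty set $I$ of liars deviates and obtains a winner $B$ that all of them prefer to $W$. Each $i\in I$ prefers both $B$ and $x_i$ to $W$, so $x_i$ lies strictly on the same side of $W$ as $B$ does. Therefore the smallest interval containing the facilities $B$ and $x_i$, $i\in I$, does not contain $W$. Now let the members of $I$ return to their reports $x_i$. By Lemma \ref{lem:interval} the winner stays in this interval. But the winner is $W$ again, a contradiction.
\end{proof}

To bound the cost of an equilibrium, we let liars who prefer the optimum report it.

\begin{lemma}\label{lem:drop}
On a line, let $W$ be the winner of an $\ell$-strong equilibrium, and let $I$ be a possibly empty set of at most $\ell$ liars who prefer $O$ to $W$. Then
\[
\SC(W)-\SC(O)\le\sum_{i\in L\setminus I}\bigl(\delta_{WO}(i)+d(W,O)\bigr).
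\]
\end{lemma}

\begin{proof}
Let the members of $I$ report $O$. By Lemma \ref{lem:interval}, the new winner lies in the closed interval between $W$ and $O$. All members of $I$ prefer every other point of this interval to $W$, so the winner must still be $W$. Apply Lemma \ref{lem:basic}(a) to the new profile. By \eqref{eq:margin}, each $i\in I$ contributes $\delta_{WO}(i)-\delta_{WO}(O)\le0$, and each other liar contributes at most $\delta_{WO}(i)+d(W,O)$.
\end{proof}

\begin{theorem}\label{thm:spoa}
On a line, every SNE of $GM^*$ has ratio at most $\min\{3,\rho(k)\}$. Conversely, there are instances in which the ratio of every SNE is arbitrarily close to $\rho(\min\{k,\lfloor n/2\rfloor\})$.
\end{theorem}

Since $\rho(n/2)=3$, the two bounds agree when $k\le n/2$ or $n$ is even, and otherwise they agree as $n\to\infty$.

\begin{proof}
In Lemma \ref{lem:drop}, let $I$ consist of all liars who prefer $O$ to $W$. Every other liar $i$ has $\delta_{WO}(i)\le0$, so its term is at most $d(W,O)$. Lemma \ref{lem:basic}(b) gives the bound $\rho(k)$. For the same liars, $d(W,O)\le d(i,W)+d(i,O)\le2d(i,O)$. Hence $\SC(W)-\SC(O)\le2\,\SC(O)$, which gives the bound $3$.

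For the converse we use binary instances. If $k\le n/2$, give all liars margin $-\epsilon$ and let the truthful margins have sum $k$. If $k>n/2$, give $\lceil n/2\rceil$ liars margin $-\epsilon$ and all other clients margin $1$. In both cases the liars of margin $-\epsilon$ prefer $W$ and can force it together, so $W$ wins in every SNE. As $\epsilon\to0$, the sum of the true margins tends to $\min\{k,\lfloor n/2\rfloor\}$.
\end{proof}

Finally, we consider small coalitions. The case $\ell=1$ of part (b) below is the price of anarchy on a line for $k\ge2$. Together with Theorems \ref{thm:pos}, \ref{thm:poa}, \ref{thm:sne} and \ref{thm:spoa}, it completes the proof of Theorem \ref{thm:main}.\footnote{For general $\ell\le k/2$, existence is stated without proof in the conclusion of \cite{GA}. The expression in part (b) appears, also without proof, in a comment in the \LaTeX{} source of that paper.}

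\begin{theorem}\label{thm:ell}
Let $1\le\ell\le k/2$.
\begin{enumerate}[(a)]
\item In any metric space, $GM^*$ has an $\ell$-strong equilibrium of ratio at most $\rho(\frac{k\ell}{k-\ell})$.
\item On a line, every $\ell$-strong equilibrium of $GM^*$ has ratio at most $\rho(2k-2\ell)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $w=\frac{k-2\ell}{k-\ell}$ in the proof of Theorem \ref{thm:pos}. Then $0\le w\le\frac{k-2s}{k-s}$ for all $0\le s\le\ell$, so \eqref{eq:chain} holds for every set of at most $\ell$ liars. In \eqref{eq:poscost} we now have $(1-w)k=\frac{k\ell}{k-\ell}$.

For (b), apply Lemma \ref{lem:drop}. If at least $\ell$ liars prefer $O$ to $W$, let $I$ consist of $\ell$ of them. This leaves $k-\ell$ terms, each at most $2d(W,O)$. Otherwise let $I$ consist of all of them. This leaves at most $k$ terms, each at most $d(W,O)$. Since $k\le2k-2\ell$, Lemma \ref{lem:basic}(b) gives the bound in both cases.
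\end{proof}

\section{Conclusion}

Beyond the robustness of the median, the results of Gruszecki and Anshelevich rest on two facts. In any metric space with at least two liars, a median that suitably discounts them is stable when they all report it. On a line, reports that move into an interval between facilities cannot move the winner out of it.

Two small gaps remain in general metric spaces when $2\le k<n/2$. The worst-case price of stability lies between $\rho(1)$ and $\rho(\frac{k}{k-1})$, and the worst-case price of anarchy lies between $\rho(2k-2)$ and $\rho(2k)$. We have not determined either value exactly.

\begin{thebibliography}{9}

\bibitem{ADKTWR}
E.~Anshelevich, A.~Dasgupta, J.~Kleinberg, \'E.~Tardos, T.~Wexler, and T.~Roughgarden.
The price of stability for network design with fair cost allocation.
\emph{SIAM Journal on Computing}, 38(4):1602--1623, 2008.

\bibitem{ALLW}
H.~Aziz, A.~Lam, B.~E.~Lee, and T.~Walsh.
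Proportionality-based fairness and strategyproofness in the facility location problem.
\emph{Journal of Mathematical Economics}, 119:103129, 2025.

\bibitem{BGT}
Z.~Barak, A.~Gupta, and I.~Talgam-Cohen.
MAC advice for facility location mechanism design.
arXiv:2403.12181, 2024.

\bibitem{BJ}
K.~C.~Border and J.~S.~Jordan.
Straightforward elections, unanimity and phantom voters.
\emph{Review of Economic Studies}, 50(1):153--170, 1983.

\bibitem{CGFN}
X.~Chen, S.~Gong, Q.~Fang, and Q.~Nong.
Inefficiency of voting mechanisms in a metric space.
arXiv:2612.38211, 2026.

\bibitem{GA}
Y.~Gruszecki and E.~Anshelevich.
Strategic facility location with limited liars.
arXiv:2604.16829, 2026.

\bibitem{Moulin}
H.~Moulin.
On strategy-proofness and single peakedness.
\emph{Public Choice}, 35(4):437--455, 1980.

\bibitem{Yamamura}
H.~Yamamura.
On coalitional stability and single-peakedness.
Discussion Paper DP2011-21, RIEB, Kobe University, 2011.

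\end{thebibliography}

\end{document}
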